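# We Cannot Hide All the Bits: The Price of Free-Form Cropping and of Locality in Image Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrov et al. (2025) measure watermarking capacity by counting the images in a PSNR ball, and propose that capacity should be proportional to the area that survives a crop. *How closely can this target be met when the crop has an unknown outline?* We consider square images with $n$ pixels, a fixed colour format and a fixed PSNR of at least 11 dB. An attacker cuts out at least a fixed fraction $\alpha\in(0,1)$ of the image, without resampling, along a simple closed curve of length at most $B$. For $8\sqrt n\le B\le\delta_0n$, with $\delta_0$ a small constant, we prove that the zero-error capacity is
$$\alpha nh-\Theta\big(B\log^{3/4}(n/B)\big),$$
where $h$ is the entropy per pixel of the ball around a flat cover. The upper bound holds for that single cover, even if the extractor is told the crop. The lower bound is attained by one blind, non-explicit code that serves every cover at least as far from saturation. The same exponent governs local extraction. On a flat cover, with no attack and an unrestricted embedder, coming within $\delta$ bits per pixel of $h$ at bit error rate $\delta$ takes a receptive field of radius $\Theta(\log^{3/4}(1/\delta))$ in large images. Independent tiles need side $\Omega(\delta^{-1/2})$.

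## 1 Introduction

An invisible watermark is often read from a piece of an image. Someone crops a photograph or cuts out an object, and the extractor knows neither the original nor where the piece came from.

Petrov, Fernandez, Souček and Elsahar (2025) argue that current watermarks use a small part of the available capacity. Their robustness bounds concern a gray cover and one known linear transformation, and they describe these bounds as either heuristic or very conservative. They also propose targets for future methods, one being that a crop to a quarter of the area should divide capacity by four. Their highest learned payload comes from repeating a small model on independent tiles. Both the target and the construction ask a part of an image to carry its share of the message.

**Can every part of an image carry its full share of the PSNR ball?**

We show that it nearly can, and we find the exact order of the shortfall. The colour format and the PSNR are fixed throughout, and the results are asymptotic.

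i. For free-form crops of area at least $\alpha n$ and perimeter at most $B$, where $8\sqrt n\le B\le\delta_0n$, every zero-error scheme on a flat cover falls $\Omega(B\log^{3/4}(n/B))$ bits short of the proportional share (Bound 1).

ii. A blind scheme loses only $O(B\log^{3/4}(n/B))$ bits. It makes no error for any such crop, any message, or any cover at least as far from saturation as the flat one. The piece may also be shifted, flipped and turned by right angles (Bound 2).

iii. Without attacks, and with an unrestricted embedder, an extractor of radius $O(\log^{3/4}(1/\delta))$ comes within $\delta$ bits per pixel of the ball at bit error rate $\delta$. On a flat cover this order is necessary (Bounds 3 and 4).

**The proportional target is correct to first order when $B=o(n)$, but each unit of crop boundary costs $\Theta(\log^{3/4}(n/B))$ bits.**

## 2 Related work

**Capacity of watermarking.** The classical theory treats the cover as a channel state (Gel'fand and Pinsker, 1980; Moulin and O'Sullivan, 2003). Without attacks, embedding in every cover is a covering problem (Galand and Kabatiansky, 2003). The exponential growth rate of the number of integer points in a ball is due to Mazo and Odlyzko (1990).

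**Decoding from a fragment.** Periodic repetition is a standard defence against loss of position (Kutter, 1999), and recent watermarking work treats cropping as erasure (Pang et al., 2026). The closest coding problem is that of Liu and Raviv (2025), who decode an array from any fragment containing a large rectangle. They give explicit codes of constant rate and prove that codes of rate tending to one exist. Sun, Zhang and Ge (2026) construct single-fragment codes from multidimensional cyclically permutable codes. In that problem the array is written freely, with no cover and no distortion budget. The loss studied here is caused by the budget.

**Local codes.** Syndrome-trellis codes (Filler et al., 2011) read message bits from overlapping windows in one dimension. Second-moment analyses of sparse codes for embedding appear in Wainwright and Martinian (2009). Our codes put their bits on the sides of a grid of cells, so that the second moment becomes an Ising partition function. The same device is used for random tensor networks by Hayden et al. (2016).

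**The exponent 3/4.** This exponent comes from the grid matching theorem of Leighton and Shor (1989); see also Talagrand (2014). Ding and Wirth (2023) state it for lattice animals and apply it to the random field Ising model. We quote their upper bound, and we prove the variant of the lower bound that we need. Neither estimate is the contribution here. To our knowledge, the four capacity bounds derived from them are new.

## 3 Bounds on capacity under free-form cropping

We first count the ball, then bound capacity for a flat cover, and finally match that bound for unknown covers. Proofs are in the appendices.

### 3.1 The entropy of the PSNR ball

An image has $n=w^2$ pixels with values in $\mathcal A=\{0,\dots,\rho\}^c$, where $\rho=2^k-1$. A pixel thus has $\kappa=ck$ bits. An image $x$ has PSNR at least $\tau$ relative to a cover $s$ exactly when
$$\|x-s\|_2^2\le nP,\qquad P=c\rho^2\,10^{-\tau/10}.$$

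Fix an integer $0\le g\le\rho/2$. The *flat cover* has every sample equal to $g$. Let $\mathcal C_g$ be the set of covers with all samples in $[g,\rho-g]$. For $g=0$ this is the set of all images. For $g=2^{k-1}-1$ the flat cover is the gray image of Petrov et al., up to reversing the intensity scale.

We assume $\tau\ge11$ dB. Logarithms are to base 2, and constants depend only on $c,k,\tau,g$ and $\alpha$.

Let $e(a)=\|a-g\mathbf 1\|_2^2$. Its uniform average over $\mathcal A$ exceeds $c\rho^2/12>P$. Hence there is a unique $\lambda>0$ for which the distribution $p(a)\propto2^{-\lambda e(a)}$ gives $e$ mean $P$. Let $h\in(0,\kappa)$ be its entropy. For 8-bit images at 42 dB, $h/c\approx3.07$ for the gray cover and $h/c\approx2.32$ for $g=0$.

We also write $p$ for its product measures. The *surprisal* of a pattern $x_S$ on a set of pixels $S$ is
$$\ell(x_S)=-\log p(x_S)=h|S|+\xi(x_S),\qquad \xi(x_S)=\lambda\sum_{i\in S}\big(e(x_i)-P\big).$$
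Under $p$, the summands of $\xi$ are independent, bounded and centred, with positive variance.

The PSNR ball around the flat cover is $\{x:\ell(x)\le nh\}$. For every set $E$ of patterns on $S$,
$$\big|\{x_S\in E:\ell(x_S)\le u\}\big|\le2^u\,p(E)\le 2^u. \tag{1}$$
By (1) and the method of types, the ball contains $2^{nh-O(\log n)}$ images.

### 3.2 Adding free-form crops

A *cut-out* is the set of pixels enclosed by a simple closed curve along pixel edges. For any set $U$, let $|\partial U|$ count the pixel edges with exactly one side in $U$.

Fix $\alpha\in(0,1)$. For an integer $B\ge8w$, let $\mathcal F$ be the family of cut-outs $S$ with $|S|\ge\alpha n$ and $|\partial S|\le B$. Counting non-backtracking walks gives
$$|\mathcal F|\le2(w+1)^2\,3^B\le4^B. \tag{2}$$

Let $C_{\rm flat}$ be the logarithm of the largest number of images in the ball whose restrictions to each $S\in\mathcal F$ are distinct. This is the zero-error capacity when the extractor knows both the cover and the crop.

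> **Bound 1: Flat cover, known crop (upper bound).**
> $$C_{\rm flat}\le\alpha nh-\Omega\big(B\log^{3/4}(n/B)\big).$$
> **Bound validity:** $8w\le B\le\delta_0n$, for a constant $\delta_0>0$.

A code that nearly fills the ball has codewords whose energy fluctuates like independent noise. The attacker steers the curve so as to keep regions of low energy, and by (1) there are few such patterns. Bending a segment of length $m$ at $j$ scales, with slope $j^{-1/2}$ at each, increases its length by only a constant factor. Each scale removes about $mj^{-1/4}$ bits, for a total of $mj^{3/4}$. Appendices A and B make this precise.

### 3.3 From one flat cover to unknown covers

A *motion* is a symmetry of the pixel lattice, that is, a composition of integer shifts, flips and quarter turns.

Let $C_{\rm blind}$ be the largest $L$ for which the following is possible. An embedder maps each cover in $\mathcal C_g$ and each $L$-bit message to an image of PSNR at least $\tau$. An extractor receives only the restriction of that image to some $S\in\mathcal F$, moved by an unknown motion, and always returns the message. Clearly $C_{\rm blind}\le C_{\rm flat}$.

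> **Bound 2: Unknown cover in $\mathcal C_g$, unknown crop (lower bound).**
> $$C_{\rm blind}\ge\alpha nh-O\big(B\log^{3/4}(n/B)\big).$$
> **Bound validity:** $8w\le B\le\delta_0n$, for a constant $\delta_0>0$.

The construction, in Appendices C and D, divides the image into cells of side $r=\Theta(\log^{3/4}(n/B))$. Neighbouring cells share free bits, which the embedder uses to stay close to the cover. A crop wastes only a strip of width $O(r)$ along its boundary. Sparse pilot pixels give the position of the piece.

**Both capacities equal $\alpha nh-\Theta(B\log^{3/4}(n/B))$. Hiding the cover and the crop from the extractor affects at most the constant in the loss.**

## 4 Local extractors can do much better than tiles

We now remove the attack and restrict the architecture. An extractor has *radius* $r$ if each output bit depends only on the pixels within $\ell_\infty$-distance $r$ of one fixed pixel, its *anchor*. The anchors and the functions are arbitrary.

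A scheme is *$\delta$-efficient* for a distribution of covers if:

- it embeds $L\ge(h-\delta)n$ bits;
- it meets the PSNR constraint for every cover and message;
- its expected fraction of wrong bits is at most $\delta$, for a uniform message independent of the cover.

**Independent tiles.** Suppose one scheme is repeated on $t\times t$ tiles of the flat cover, each tile meeting the PSNR constraint. By (1) and the central limit theorem, a tile has at most $\theta2^{ht^2}$ admissible patterns, where $\theta<1$ does not depend on $t$. If the scheme is $\delta$-efficient, a tile is therefore decoded perfectly with probability at most $\theta2^{\delta t^2}$. For small $\delta$ it carries $O(t^2)$ bits by Fano's inequality, so this probability is also at least $1-O(\delta t^2)$. Hence $t=\Omega(\delta^{-1/2})$.

**Overlapping windows.** Much smaller windows suffice if they overlap.

> **Bound 3: Local extractor (construction).** For every distribution on $\mathcal C_g$ there is a blind $\delta$-efficient scheme whose extractor has radius $O(\log^{3/4}(1/\delta))$.
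>
> **Bound validity:** $\delta$ sufficiently small and $w\ge8\delta^{-2}$. The embedder need not be local.

> **Bound 4: Local extractor (impossibility).** Every $\delta$-efficient scheme for the flat cover has an extractor of radius $\Omega(\log^{3/4}(1/\delta))$.
>
> **Bound validity:** $\delta$ sufficiently small and $w\ge8\delta^{-2}$.

Both are proved in Appendix E.

**On large flat covers, the best $\delta$ at radius $r$ is $\exp(-\Theta(r^{4/3}))$, while tiles of side $r$ give only $\Omega(r^{-2})$.**

## 5 Discussion

**Is the proposed cropping target right?** To first order, yes. Let $w$ be even and consider all axis-parallel rectangles of area at least $n/4$. Bound 2 gives $nh/4-O(w\log^{3/4}w)$ bits. Conversely, every image in the ball has a quadrant of surprisal at most $nh/4$, so (1) allows at most $nh/4+2$ bits. For arbitrary 8-bit covers at 42 dB, the blind zero-error capacity thus tends to about 0.58 bits per sample of the original image.

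**Where does the extra factor come from?** It needs both the ball and the freedom of the outline. Suppose the ball is replaced by a cube, as in the handcrafted scheme of Petrov et al. Then greedy selection of codewords loses at most $\log|\mathcal F|\le2B$ bits from the cube's proportional share, for a known cover and crop. Suppose instead that the ball is kept but crops are squares of side $w/2$. Then on the flat cover one can repeat a tile, using one tile from each orbit under cyclic shifts and symmetries, and lose only $O(\log n)$ bits.

**Limitations.** The constants are not optimised, and we claim no payload at a particular resolution. The codes are shown to exist, but we give no efficient embedder. Crops involve no resampling, compression or noise. The impossibility bounds concern the flat cover, and hence the worst case over $\mathcal C_g$. The losses are small when $B=o(n)$, so they do not explain the low payloads of learned models. For rectangles alone, the exact order of the blind loss remains open.

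## Appendix A. Low-energy boundaries in a random pattern

This appendix proves a version of the Leighton–Shor lower bound that controls both length and area.

Let $m=16^j$ and $D=\{1,\dots,m\}\times\{-m+1,\dots,m\}$. A *profile* is a function $f:\{0,\dots,m\}\to\mathbb Z$ with
$$f(0)=f(m)=0,\quad |f|\le m/2,\quad \sum_u|f(u)-f(u-1)|\le2m,\quad 0\le\sum_uf(u)\le m.$$
Put $D_f=\{(u,v)\in D:v\le f(u)\}$, so that $D_0$ is the lower half of $D$.

**Lemma 1.** *There is a constant $a>0$ such that the following holds for large $j$, with $\gamma=am\log^{3/4}m$. There is a set $\Phi$ of at most $2^{\sqrt m}$ profiles such that, with $p$-probability at least $3/4$,*
$$\xi(x_{D_0})\ge-\gamma\quad\text{and}\quad\xi(x_{D_f})\le-2\gamma\ \text{ for some }f\in\Phi.$$

We call such a pattern on $D$ *weak*.

*Proof.* **The profiles.** Consider the 4-adic subintervals $I$ of $(0,m]$ of lengths $m4^{-i}$, for $0\le i<j$. There are fewer than $\sqrt m$ of them, and each has length at least $4^{j+1}$. Let $\phi_I$ vanish outside $I$ and have increments $+1,-1,-1,+1$ on its four successive quarters. For signs $\varepsilon=(\varepsilon_I)$, put
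$$F_\varepsilon=\sum_I\varepsilon_I\phi_I,\qquad f_\varepsilon=\big\lceil F_\varepsilon/\sqrt j\,\big\rceil.$$

Each $\phi_I$ sums to zero, and $|F_\varepsilon|\le m/3$. The increment sequences of different $\phi_I$ are orthogonal, so the squared increments of $F_\varepsilon$ sum to $jm$. By Cauchy–Schwarz its total variation is at most $m\sqrt j$. Rounding adds at most $m$ to the variation of $F_\varepsilon/\sqrt j$, and between $0$ and $m$ to its sum. Thus each $f_\varepsilon$ is a profile. Let $\Phi$ be the set of these profiles.

**Separation.** Let $I$ be a maximal interval at which $\varepsilon$ and $\varepsilon'$ differ. Let $\chi_I$ be $+1$ on the left half of $I$, $-1$ on its right half, and zero elsewhere. Then $\langle\phi_I,\chi_I\rangle=|I|^2/8$, and $\chi_I$ is orthogonal to $\phi_{I'}$ for all $I'\subsetneq I$. The terms of the ancestors of $I$ cancel in $F_\varepsilon-F_{\varepsilon'}$. Therefore
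$$\sum_{u\in I}|f_\varepsilon(u)-f_{\varepsilon'}(u)|\ge\frac{|I|^2}{4\sqrt j}-|I|\ge\frac{|I|^2}{8\sqrt j}. \tag{3}$$

**Gaussian weights.** For $z\in\mathbb R^D$ put
$$W_\varepsilon(z)=\sum_{i\in D_0}z_i-\sum_{i\in D_{f_\varepsilon}}z_i.$$
For standard Gaussian $z$ we have $\mathbb E(W_\varepsilon-W_{\varepsilon'})^2=\sum_u|f_\varepsilon(u)-f_{\varepsilon'}(u)|$.

Take independent standard Gaussians $N_{I,\varepsilon[I]}$, where $\varepsilon[I]$ lists the signs of $I$ and its ancestors, and set
$$Y_\varepsilon=\tfrac15\,j^{-1/4}\sum_I|I|\,N_{I,\varepsilon[I]}.$$
Since $\sum_{I'\subseteq I}|I'|^2\le\frac43|I|^2$, each maximal differing interval contributes at most $8|I|^2/(75\sqrt j)$ to $\mathbb E(Y_\varepsilon-Y_{\varepsilon'})^2$. This is less than the right side of (3). The Sudakov–Fernique inequality now gives $\mathbb E\max W_\varepsilon\ge\mathbb E\max Y_\varepsilon$.

Choose the signs from the top down, each time taking the larger of two fresh Gaussians. This shows
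$$\mathbb E\max_\varepsilon Y_\varepsilon\ge\frac{mj^{3/4}}{5\sqrt\pi}.$$

**Pixel weights.** We use Lindeberg replacement, as in Chatterjee (2005). The function $\sqrt m\,\ln\sum_\varepsilon\exp(W_\varepsilon(z)/\sqrt m)$ is within $m$ of $\max W_\varepsilon$, and its third derivative in each coordinate is $O(1/m)$. Replace the $2m^2$ Gaussians one at a time by the variables $\xi(x_i)$, normalised to variance one. By Taylor's theorem the expectation changes by $O(m)$ in total.

Hence, for a suitable $a$ and large $j$, the variable
$$W=\max_{f\in\Phi}\big(\xi(x_{D_0})-\xi(x_{D_f})\big)$$
has mean at least $4\gamma$. Changing one pixel changes $W$ by $O(1)$, so its variance is $O(m^2)$ by Efron–Stein. The centred variable $\xi(x_{D_0})$ also has variance $O(m^2)$. Since $\gamma/m\to\infty$, Chebyshev's inequality gives $W\ge3\gamma$ and $|\xi(x_{D_0})|\le\gamma$ with probability at least $3/4$. ∎

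## Appendix B. Proof of Bound 1

Put $M=n/B$. We may take $M$ large, and $M\le w/8$. Let $m$ be the largest power of 16 not exceeding $M^{1/3}$. Put
$$N=\lfloor B/(4w)\rfloor-1,\qquad\text{so that}\qquad \frac{B}{12w}\le N\le\frac{w}{4M}.$$
Fix a code in the ball whose restrictions to each $S\in\mathcal F$ are distinct.

**Combs.** Identify the rows with $\mathbb Z_w$. Choose a set $Y$ of $\lceil\alpha w\rceil$ rows forming $N$ cyclic arcs, with all arcs and gaps of length at least $2m$. This is possible because $mN/w\le M^{-2/3}$.

For $y\in\mathbb Z_w$, let $S_y$ consist of the first column and the rows in $Y+y$. It is a cut-out with at most $N+1$ horizontal bands and perimeter at most $2w(N+2)$, so $S_y\in\mathcal F$. For uniform $y$ and any codeword $x$, the bound $\ell(x)\le nh$ gives
$$\mathbb E_y\,\ell(x_{S_y})\le u_0,\qquad u_0=\alpha nh+O(w). \tag{4}$$

A *site* is a translate of $D$ inside the image whose columns are $tm+2,\dots,(t+1)m+1$ for some integer $t\ge0$. Its rows are any $2m$ consecutive rows. Call a codeword *rich* if it is weak on at least $\alpha n/(8m)$ sites, and *poor* otherwise.

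**Poor codewords.** Fix $y$. Divide the sites contained in $S_y$ into $2m$ classes by their vertical position modulo $2m$. Sites in one class are disjoint, and each class has at least
$$\Big(\frac{\alpha w}{2m}-2(N+1)\Big)\Big\lfloor\frac{w-1}m\Big\rfloor\ge\frac{\alpha n}{4m^2}$$
members.

For a poor codeword, fewer than a quarter of the sites in some class are weak. This is a property of $x_{S_y}$. By Lemma 1 and Hoeffding's inequality, its $p$-probability is at most $2m\exp(-\alpha n/(8m^2))$.

By (4), every codeword has $\ell(x_{S_y})\le u_0$ for some $y$, and it is determined by that restriction. By (1), the number of poor codewords is at most
$$w\,2^{u_0}\,2m\,e^{-\alpha n/(8m^2)}\le2^{\alpha nh-\Omega(BM^{1/3})}.$$

**Rich codewords.** Given a rich $x$ and a shift $y$, consider the weak sites whose row $0$ is the top row of an arc of $Y+y$. They are disjoint, and each meets $S_y$ in its lower half $D_0$. In each, replace $D_0$ by a set $D_f$ that witnesses weakness. Call the result $S_y'$.

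Since $|f|\le m/2$, every band and every gap retains a full row, so $S'_y$ is still a cut-out. Its area has not decreased. Its perimeter is at most $2w(N+2)+2wN\le B$. Thus $S'_y\in\mathcal F$.

Each replacement lowers the surprisal by at least $\gamma-hm\ge\gamma/2$. Each weak site is used with probability $N/w$ over the choice of $y$. Therefore
$$\mathbb E_y\,\ell(x_{S'_y})\le u_0-\frac Nw\cdot\frac{\alpha n}{8m}\cdot\frac\gamma2\le\alpha nh-\Omega(B\log^{3/4}M).$$

Every rich codeword thus has surprisal at most this value on some member of $\mathcal F$. By (1) and (2), there are at most $4^B\,2^{\alpha nh-\Omega(B\log^{3/4}M)}$ rich codewords. For large $M$ the factor $4^B$ is absorbed, and adding the two counts proves the bound. ∎

## Appendix C. Building blocks of the constructions

### C.1 Balanced patterns

We use the following form of the Leighton–Shor upper bound. It follows from Proposition 2.2 and equation (11) of Ding and Wirth (2023), who credit the proof to Talagrand.

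**Theorem (quoted).** *For independent standard Gaussians $(z_i)$ on an $m\times m$ box, $m\ge2$,*
$$\mathbb E\max_U\frac{|\sum_{i\in U}z_i|}{|\partial U|}=O(\log^{3/4}m),$$
*where $U$ ranges over the nonempty connected subsets of the box.*

The bound extends to all nonempty $U$, since sums and perimeters add over components. It also holds for the bounded centred variables $\xi(x_i)$, by symmetrisation, the contraction principle, and the comparison of Rademacher with Gaussian averages.

**Lemma 2.** *For each $K\ge0$ there are $\eta,K_1>0$ such that the following holds for large $m$. Let $\Omega$ be a square made of $J^2$ boxes of side $m$, and put $h'=h-(K+1)/m$. There is a set $\mathcal T\subseteq\mathcal A^\Omega$ with $p(\mathcal T)\ge\eta^{J^2}$ such that every $z\in\mathcal T$ satisfies $\xi(z)\le-KmJ^2$ and*
$$\ell(z_U)\ge h'|U|-K_1|\partial U|\log^{3/4}m\qquad\text{for all }U\subseteq\Omega.$$

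*Proof.* Define $\mathcal T$ by two conditions on each box $Q$:

(a) $-(K+1)m\le\xi(z_Q)\le-Km$;

(b) $|\xi(z_V)|\le K'|\partial V|\log^{3/4}m$ for all $V\subseteq Q$.

By the central limit theorem, (a) has probability at least some constant $2\eta>0$. By the quoted theorem and Markov's inequality, (b) fails with probability at most $\eta$ if $K'$ is large. The boxes are independent, so only the last assertion remains.

Let $V=U\cap Q$, and let $b$ count the edges between $V$ and $Q\setminus V$. We claim that
$$\xi(z_V)\ge-\frac{K+1}m|V|-(5K'+K+1)\,b\log^{3/4}m.$$
If $b\ge m$, then $|\partial V|\le b+4m\le5b$, and (b) suffices.

Suppose $b<m$. Call a row or column of $Q$ *mixed* if it meets both $V$ and $Q\setminus V$. At most $b$ lines are mixed, so there is an unmixed row and an unmixed column. Since rows cross columns, all unmixed lines lie in the same one of the two sets. Let $V'$ be the other set. It meets only mixed lines, so $|V'|\le bm$ and $|\partial V'|\le3b$.

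If $V'=V$, apply (b). Otherwise write $\xi(z_V)=\xi(z_Q)-\xi(z_{V'})$, and use (a), (b) and $m\le|V|/m+b$. This proves the claim. Summing it over the boxes finishes the proof, since the values of $b$ total at most $|\partial U|$. ∎

### C.2 Cells and their sides

Fix $K$, and let $M$ be large with $M\le w/8$. Put $R_0=\min(h/2,\kappa-h)$ and $K_2=\max(1,8(K_1+1)/R_0)$. Define
$$r=\lceil K_2\log^{3/4}M\rceil,\qquad J=\lceil w/M\rceil,\qquad m=r\lfloor w/(Jr)\rfloor.$$
Let $\Omega$ be a square of side $Jm$ in the image, and take $\mathcal T$ from Lemma 2. Then
$$\frac M2\le m\le M,\qquad n-|\Omega|=O\Big(\frac{nr}M\Big),\qquad mJ^2\ge\frac n{2M},\qquad p(\mathcal T)\ge2^{-O(n/M^2)}.$$

Divide $\Omega$ into $r\times r$ *cells*. Given a rate $R\in[R_0,\kappa]$, put $b=Rr^2/2$, which is at least 2 for large $M$. Assign $\lceil(i+1)b\rceil-\lceil ib\rceil$ bits to each cell side on the $i$-th vertical grid line, and do the same for horizontal lines.

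For a union of cells $U$, let $\beta^+(U)$ count the bits on all sides of its cells. Let $\beta^-(U)$ count the bits on sides shared by two of its cells.

A maximal horizontal or vertical run of $t$ cells has $t+1$ transverse sides, of which $t-1$ are interior. Any $t'$ consecutive transverse sides carry $t'b$ bits, up to an error of one. There are $|\partial U|/(2r)$ runs in all. Hence
$$\frac{Rr}8|\partial U|\le\pm\big(\beta^\pm(U)-R|U|\big)\le\frac{Rr}2|\partial U|. \tag{5}$$

A union of cells is determined by its boundary sides. Each side has length $r$, and there are at most $4n$ sides. By Lemma 2 and the choice of $r$, every $z\in\mathcal T$ satisfies
$$\sum_U2^{h'|U|-Rr|\partial U|/8}\,p(z_U)\le\sum_U2^{-|\partial U|\log^{3/4}M}\le\big(1+2^{-\log^{3/2}M}\big)^{4n}\le2^{n/M^2}, \tag{6}$$
where the sums run over unions of cells.

### C.3 Arbitrary covers

For an integer $t\ge0$, the number of sample values within distance $t$ of $v$ is $1+\min(t,v)+\min(t,\rho-v)$. This is concave in $v$ and symmetric about $\rho/2$, so on $[g,\rho-g]$ it is smallest at $g$.

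Given $s\in\mathcal C_g$, treat each sample separately. Match the values in order of distance from $g$ with the values in order of distance from that sample of $s$. This gives a bijection $\pi_s$ of $\mathcal A^\Omega$, acting pixel by pixel, with
$$\|\pi_s(z)-s_\Omega\|_2^2\le\sum_ie(z_i)\le nP-\frac{Kn}{2\lambda M}\qquad(z\in\mathcal T). \tag{7}$$

Let $p_s$ and $\mathcal T_s$ be the images of $p$ and $\mathcal T$ under $\pi_s$. Then $p_s$ is a product measure, and (6) holds for $p_s$ and $\mathcal T_s$.

## Appendix D. Proof of Bound 2

Use Appendix C with $M=n/B$, $R=\kappa-h'$ and $K=4\lambda c\rho^2K_0$. The large constant $K_0$ will depend only on $\alpha$ and $p_{\max}=\max_ap(a)<1$. We choose it first and then take $M$ sufficiently large.

### D.1 Pilots

Make each pixel of $\Omega$ a *pilot* independently with probability $q=K_0/M\le1/2$, and call this set $\Pi$. Choose $2^B$ independent uniform *headers* $\theta_t\in\mathcal A^\Pi$.

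For $S\in\mathcal F$ and a motion $\sigma\ne\mathrm{id}$ that keeps $S$ in the image, put
$$\Gamma(S,\sigma)=\{i\in(S\cap\Omega)\setminus\Pi:\ \sigma i\in\Pi\}.$$
There are at most $8n4^B$ such pairs $(S,\sigma)$. With positive probability all three of the following hold.

1. $|\Pi|\le2K_0B$.
2. Any two headers differ on $\Pi\cap S$, for every $S\in\mathcal F$.
3. $|\Gamma(S,\sigma)|\ge\alpha K_0B/24$ for every pair $(S,\sigma)$.

The first is a Chernoff bound. For the second, $|S\cap\Omega|\ge\alpha n/2$, and each of these pixels separates two given headers with probability at least $q/2$. The total failure probability is at most $16^Be^{-\alpha K_0B/4}$.

For the third, $\sigma$ fixes at most $w$ pixels of the image. So at least $\alpha n/2$ pixels $i\in S$ have $i,\sigma i\in\Omega$ and $\sigma i\ne i$. Each pair $(i,\sigma i)$ overlaps at most two others, so we can choose at least $\alpha n/6$ disjoint pairs. Each contributes to $\Gamma$ independently with probability at least $q/2$. By a Chernoff bound, the total failure probability is at most $8n4^Be^{-\alpha K_0B/96}$.

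Fix pilots and headers with these properties. Call $x\in\mathcal A^\Omega$ *misleading* if, for some $S,\sigma,t$, we have $x_i=\theta_t(\sigma i)$ for all $i\in\Gamma(S,\sigma)$. For every cover $s$, the misleading patterns have $p_s$-probability at most
$$8n\,4^B\,2^B\,p_{\max}^{\alpha K_0B/24}\le2^{-B}.$$
Remove them from $\mathcal T_s$ to obtain $\mathcal T_s'$. Then $\omega:=p_s(\mathcal T'_s)\ge p(\mathcal T)/2$.

### D.2 Every cover can carry every message

Identify $\mathcal A$ with $\mathbb F_2^\kappa$. Let $y\in\mathbb F_2^d$, with $d=\beta^+(\Omega)$, list the bits on the cell sides. For a message $\mu\in\mathbb F_2^L$, where $L\le\kappa n$, set
$$x_y=Gy+V\mu+v.$$
The matrix $V$ and the vector $v$ are uniform. An entry of $G$ is uniform if it joins a pixel bit of a cell to a bit on a side of that cell, and is zero otherwise. All these choices are independent.

Fix $s$ and $\mu$, and put
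$$Z=\sum_yp_s(x_y)\,\mathbf 1[x_y\in\mathcal T'_s],\qquad A=2^{d-\kappa|\Omega|}.$$
Each $x_y$ is uniform, so $\mathbb EZ=A\omega$.

For a pair $(y,y')$, let $U$ be the union of the cells on all of whose sides they agree. Given $x_y$, the pattern $x_{y'}$ equals $x_y$ on $U$ and is uniform elsewhere. At most $2^{2d-\beta^+(U)}$ pairs yield a given $U$. By (5) and (6),
$$\mathbb EZ^2\le A^2\sum_{x\in\mathcal T'_s}p_s(x)\sum_U2^{\kappa|U|-\beta^+(U)}p_s(x_U)\le A^2\omega\,2^{n/M^2}.$$
Cauchy–Schwarz gives
$$\Pr(Z>0)\ge\omega2^{-n/M^2}\ge2^{-O(B/M)-1}\ge2^{-B/2}.$$

Take one independent triple $(G_t,V_t,v_t)$ for each header. All $2^B$ triples fail for a given $(s,\mu)$ with probability at most $\exp(-2^{B/2})$. There are at most $2^{2\kappa n}$ such pairs, and $B\ge8\sqrt n$. So with probability greater than $1/2$, every $(s,\mu)$ admits $t$ and $y$ with
$$G_ty+V_t\mu+v_t\in\mathcal T'_s. \tag{8}$$

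### D.3 Every cut-out determines the message

For $S\in\mathcal F$, let $S^-$ be the union of the cells contained in $S$. Splitting the boundary curve into arcs of length at most $r$ shows that it touches $O(B/r)$ cells. Hence $|S^-|\ge\alpha n-O(Br)$. Each boundary side of $S^-$ lies on $\partial\Omega$ or on a touched cell, so $|\partial S^-|=O(B)$.

Restrict all rows to the pixels in $S^-\setminus\Pi$. The restricted $G_t$ has rank at most $\beta^+(S^-)$. For $\mu\ne0$, the restricted vector $V_t\mu$ is uniform and independent of $G_t$. By (5), it lies in the column space of the restricted $G_t$ with probability at most
$$2^{\beta^+(S^-)-\kappa|S^-\setminus\Pi|}\le2^{-h'|S^-|+O(Br)}\le2^{-\alpha nh+O(Br)}.$$

Take $L=\lfloor\alpha nh-K_3Br\rfloor$ with $K_3$ large. There are at most $2^L4^B2^B$ triples $(\mu,S,t)$, so with probability greater than $1/2$ none of these events occurs. Fix matrices with this property and with (8).

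### D.4 Embedder and extractor

The embedder writes a pattern satisfying (8) on $\Omega$, overwrites the pilots with $\theta_t$, and leaves the cover unchanged outside $\Omega$. The pilots add at most $2K_0Bc\rho^2=Kn/(2\lambda M)$ to the squared error. By (7), the PSNR constraint holds.

The extractor tries every placement of the piece in the image and every header. It accepts when the piece agrees with the header on all the pilots it covers. A wrong placement cannot be accepted, because the pattern is not misleading and $\Gamma(S,\sigma)$ contains no overwritten pixel. At the true placement, only the true header is accepted, by property 2.

The extractor now knows $S$ and $t$. By D.3, the pixels in $S^-\setminus\Pi$ determine $\mu$. ∎

## Appendix E. Proofs for local extractors

### E.1 Proof of Bound 3

Use Appendix C with $M=\delta^{-2}$, $K=0$ and $R=h'$. The output bits are those assigned to the interior sides. By (5), their number is
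$$L=\beta^-(\Omega)\ge hn-O(nr/M)\ge(h-\delta)n.$$
Let each be an independent uniform $\mathbb F_2$-linear function of the two adjacent cells. This extractor has radius at most $r$.

Fix $s$, and draw $X,X'$ independently from $p_s$ conditioned on $\mathcal T_s$. If $U$ is the union of the cells on which they agree, their outputs coincide with probability $2^{\beta^-(U)-L}$ over the choice of extractor. By (5) and (6), the overall collision probability is at most
$$\frac{2^{-L}}{p(\mathcal T)}\,\mathbb E\sum_U2^{\beta^-(U)}p_s(X_U)\le2^{-L+O(n/M^2)}.$$

Let $\mathcal I_s$ be the set of outputs on $\mathcal T_s$. For a fixed extractor, the collision probability is at least $1/|\mathcal I_s|$. By Jensen's inequality and averaging over covers, some extractor satisfies
$$\mathbb E_s\log\big(2^L/|\mathcal I_s|\big)=O(n/M^2).$$

The embedder writes on $\Omega$ the pattern in $\mathcal T_s$ whose output is closest to the message, and leaves the other pixels unchanged. By (7) it meets the PSNR constraint.

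Let $d_s$ be the mean Hamming distance from a uniform message to $\mathcal I_s$. McDiarmid's inequality gives $|\mathcal I_s|2^{-L}\le\exp(-2d_s^2/L)$. Thus the expected fraction of wrong bits is $\mathbb E_s\,d_s/L=O(1/M)$, which is at most $\delta$ for small $\delta$. ∎

### E.2 Proof of Bound 4

Let $m$ be the largest power of 16 not exceeding $\delta^{-1/5}$, and let $\zeta\ge\delta$ be the binary entropy of $\delta$. We may assume that the radius satisfies $1\le r\le\log m$. Write $\mu$ for the message, $\hat\mu$ for the output and $X$ for the watermarked image. Let $\nu(S)$ be the number of output bits anchored in $S$.

**The image is close to independent noise.** Fano's inequality and concavity give $\sum_iH(\mu_i\mid\hat\mu_i)\le L\zeta$. Hence
$$L(1-\zeta)\le H(X)\le\mathbb E\,\ell(X)\le nh.$$
So $L=O(n)$, and the relative entropy of the law of $X$ with respect to $p$ is $\mathbb E\,\ell(X)-H(X)=O(\zeta n)$.

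**Some box is typical and fully used.** Tile the image with disjoint translates of $D$, leaving $O(wm)=O(\zeta n)$ pixels along its edges. Call a box *regular* if the law of $X$ on it is within total variation $1/8$ of $p$, and if all bits anchored in it are correct with probability at least $7/8$.

Relative entropy with respect to a product measure is superadditive. By Pinsker's and Markov's inequalities, only $O(\zeta n)$ boxes are irregular.

Let $E$ be the set of pixels outside regular boxes. Its $r$-neighbourhood has $O(\zeta m^2n)$ pixels, and these determine all outputs anchored in $E$. The Fano bound then gives $\nu(E)\le O(\zeta m^2n)+L\zeta$. By averaging, some regular box, which we identify with $D$, has
$$\nu(D)\ge h|D|-O(\zeta m^4)\ge h|D|-1. \tag{9}$$

**A weak pattern cannot carry those bits.** Let $S$ be $D_f$ or $D\setminus D_f$, with $f\in\Phi$. It is bounded by a curve of length $O(m)$. So the outputs anchored in $S$ are determined by $X_S$ and $O(rm)$ further pixels. The corresponding message bits are uniform, and (1) gives
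$$\Pr\big(\text{all bits anchored in }D\text{ are correct},\ \ell(X_S)\le u\big)\le2^{u+O(rm)-\nu(S)}. \tag{10}$$

First take $S=D\setminus D_f$. By Chebyshev's inequality there is $u=h|S|+O(m)$ such that $\ell(x_S)\le u$ has $p$-probability at least $3/4$. By regularity, the left side of (10) is at least $1/2$. Thus $\nu(D\setminus D_f)\le h|D\setminus D_f|+O(rm)$, and (9) yields
$$\nu(D_f)\ge h|D_f|-O(rm)\qquad\text{for every }f\in\Phi.$$

Now take $S=D_f$ and $u=h|D_f|-2\gamma$, and sum (10) over $\Phi$. By Lemma 1 and regularity, with probability at least $1/2$ the pattern $X_D$ is weak and all bits anchored in $D$ are correct. Therefore
$$\tfrac12\le2^{\sqrt m-2\gamma+O(rm)}.$$
It follows that $r=\Omega(\gamma/m)=\Omega(\log^{3/4}(1/\delta))$. ∎
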